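\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\mathbf{\Pi}}
\DeclareMathOperator{\dist}{dist}
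\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Hidden symmetry and separation of variables are the only obstructions to diversity of Schr\"odinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which families of Schr\"odinger operators $-\Delta+V$ on the unit cube, with zero boundary conditions, have a trivial centralizer? We answer this question in every dimension, for arbitrary Riemann integrable potentials, by computing the centralizer exactly. It is nontrivial in just two cases: the potentials, continued by even reflection, share an additional Euclidean symmetry, or some of the variables separate and carry the same potential throughout the family. For every distribution of such potentials, this gives a necessary and sufficient condition for diversity and the exact exponential rate in the number of samples. It also characterizes the training sets on which a linear transformer, in the limit of long prompts, learns to solve new equations in-context as the mesh is refined. This characterization is the same for all convergent discretizations, and it can fail even when the discretized operators have a trivial centralizer on each mesh.
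\end{abstract}

\section{Introduction}\label{sec: intro}
Let $\Omega=(0,1)^D$. For a bounded real function $V$ on $\Omega$, write $\bH_V=-\Delta+V$ for the Schr\"odinger operator on $L^2(\Omega)$ with zero boundary conditions. The \textbf{centralizer} $\cC(\cV)$ of a family $\cV$ of potentials consists of the bounded operators that commute with the resolvent of $\bH_V$ for every $V\in\cV$. It is \textbf{trivial} if it contains only multiples of the identity.

\begin{problem}[Diversity of Schr\"odinger operators]\label{prob: main}
Determine $\cC(\cV)$ for an arbitrary family $\cV$. In particular, let $V_1,\dots,V_N$ be independent copies of a random potential and put
\begin{equation}\label{eq: cN}
c_N=\p\big(\cC(\{V_1,\dots,V_N\})\text{ is not trivial}\big).
\end{equation}
Which distributions are \textbf{diverse}, in the sense that $c_N\to0$, and how fast is the convergence?
\end{problem}

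Cole, Lu and Sehgal \cite{CLS} posed the diversity problem for random matrices, and asked which potentials and which discretizations of $\bH_V$ lead to diversity. They gave sufficient conditions with exponential bounds, and applied them to finite differences and one-dimensional finite elements with Bernoulli potentials that fluctuate on the scale of the mesh. We study the differential operators themselves, and return to discretizations afterwards.

For differential operators, the closest earlier results come from quantum control, where approximate controllability implies a trivial centralizer. Controllability is known under conditions on eigenvalues and eigenfunctions \cite{BCS}, for generic potentials \cite{MS,Ner}, and for particular trigonometric families on the torus \cite{BP}. We know of no earlier criterion, stated in terms of the potentials, that is both necessary and sufficient. The main difficulty is that an element of the centralizer is an arbitrary bounded operator, with no evident geometric meaning.

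\subsection{Notational conventions}
Bold capitals denote operators, and a bounded function is identified with its multiplication operator. Let $\Gamma$ be the group generated by the reflections of $\R^D$ in the hyperplanes $\{x_j=n\}$, $n\in\Z$, and let $\T=\R^D/(2\Z)^D$. \emph{Potentials are always continued to $\R^D$ by even reflection}, so they are $\Gamma$-invariant. Elements of $L^2(\Omega)$ are continued by odd reflection. This identifies $L^2(\Omega)$ with
\[
\cH=\{u\in L^2(\T): u\circ\gamma=\det(\gamma)\,u\text{ for all }\gamma\in\Gamma\},
\]
where $\det(\gamma)$ is the determinant of the linear part of $\gamma$. Then $\bH_V$ is the restriction of $-\Delta+V$ on $\T$ to the domain $\cW=H^2(\T)\cap\cH$.

For $J\subset[D]=\{1,\dots,D\}$ we write $x=(y,z)$ with $y\in\R^J$ and $z\in\R^{J^c}$. The symbols $\Omega_J$, $\Gamma_J$, $\Delta_J$ and $\nabla_J$ refer to the variables $y$, and $L^2(\Omega_\emptyset)=\mathbb C$.

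For a function $f$ on $\T$ and $k\in\R^D$, let $\hat f(k)$ be the limit of the averages of $f(x)e^{-ik\cdot x}$ over large balls. We call $k$ a \emph{frequency} of $f$ if $\hat f(k)\ne0$. Frequencies lie in $\pi\Z^D$. If $f$ is invariant under an isometry $x\mapsto Ox+a$, then
\begin{equation}\label{eq: cov}
\hat f(O^Tk)=e^{ik\cdot a}\hat f(k).
\end{equation}
A subspace of $\R^D$ that is invariant under all sign changes of coordinates has the form $\R^J$. This applies to the span of the frequencies of a family of potentials, and to the span of those of length at most $R$.

\subsection{Transferability of transformers under mesh refinement}
Given examples $(\mathbf x_j,\mathbf y_j=\bS\mathbf x_j)$ of a linear task $\bS$ and a query $\mathbf x$, the one-layer linear transformer of \cite{CLXZ} predicts
\[
\bP\Big(\frac1n\sum_{j=1}^n\mathbf y_j\mathbf x_j^T\Big)\bQ\mathbf x .
\]
For independent standard Gaussian covariates and $n\to\infty$, the prediction tends to $\bP\bS\bQ\mathbf x$. Training therefore asks that $\bP\bS_i\bQ\approx\bS_i$ on the training tasks, and transfer means that the same holds for other tasks. On a fixed mesh, with the identity among the training tasks, a trivial centralizer of the training matrices guarantees transfer \cite{CLXZ,CLS}.

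That guarantee says nothing about uniformity in the mesh. A mesh may break a symmetry of the equation by an amount that vanishes under refinement. The matrices can then have a trivial centralizer although vanishing training error does not imply vanishing test error; Remark \ref{rmk: FD} gives an example. This leads to two questions.

\begin{question}
Which properties of the potentials make the centralizer of the differential operators nontrivial?
\end{question}

\begin{question}
For which training potentials and which discretizations does transfer persist as the mesh is refined?
\end{question}

\subsection{Summary of main contributions}
\begin{itemize}
\item We compute $\cC(\cV)$ for every family of Riemann integrable potentials, in every dimension. It is nontrivial exactly when the family has a hidden symmetry or a common separated part; see Theorem \ref{thm: main}. No smoothness, genericity or spectral assumption is needed.
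\item For every distribution of such potentials, we show that $c_N^{1/N}$ converges to the supremum of the probabilities of the individual obstructions; see Theorem \ref{thm: rate}. Two samples suffice almost surely for nondegenerate continuous Gaussian and lognormal fields. For piecewise constant Bernoulli potentials we find the leading term of the exponent.
\item We prove that the same two obstructions are the only reasons why transfer can fail under mesh refinement, for any convergent discretization; see Theorem \ref{thm: transfer}.
\end{itemize}

The proof of Theorem \ref{thm: main} borrows several ideas. Recovering distance functions from waves is the basic device of Belishev's boundary control method \cite{Bel}. Conjugation of a short evolution by a rapidly oscillating phase is used in \cite{DN,BP}. The link between function algebras and equidistant decompositions is developed in \cite{MR}, and decompositions with discrete classes are related to orbifold coverings in \cite{Lan}. The operators $\bT_\sigma$ below are Hecke operators, of the kind used for transplantation of eigenfunctions \cite{Ber}. The main new step is the rigidity argument of Section \ref{subsec: rigidity}, which produces a crystallographic group from an arbitrary centralizer.

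\section{Diversity results for Schr\"odinger operators}\label{sec: results}

\subsection{The centralizer of an arbitrary family}
The following assumption is in force throughout, and is part of what we mean by a \emph{potential}.

\begin{assumption}\label{assum: main}
A potential is a bounded real Borel function that is continuous almost everywhere.
\end{assumption}

This covers the Riemann integrable functions, up to changes on null sets, and identities between potentials are understood almost everywhere. The \textbf{obstruction classes} are the following sets of potentials:
\begin{align*}
\Sym(\gamma)&=\{V: V\circ\gamma=V\}, &&\gamma\text{ an isometry of }\R^D,\ \gamma\notin\Gamma,\\
\Sep(J,U)&=\{V: V(y,z)-U(z)\text{ does not depend on }z\}, &&J\subsetneq[D],\ U\text{ a potential on }\Omega_{J^c}.
\end{align*}
The symmetry $\gamma$ need not preserve $\Omega$, which is why we call it hidden. The class $\Sep(\emptyset,U)$ consists of the potentials that differ from $U$ by a constant.

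\begin{lemma}\label{lem: finite}
For each $R$ there is a finite set $\Sigma_R$ of isometries with the following property. If the frequencies of length at most $R$ of a family of potentials span $\R^D$, then every isometry preserving each member of the family lies in $\Gamma\Sigma_R$.
\end{lemma}

\begin{proof}
Choose a basis $k_1,\dots,k_D$ among these frequencies. There are finitely many possible choices. Let $x\mapsto Ox+a$ preserve each member of the family. By \eqref{eq: cov}, each $O^Tk_j$ is a vector of $\pi\Z^D$ of length at most $R$, which leaves finitely many $O$. Potentials are real and even, so their Fourier coefficients are real, and \eqref{eq: cov} gives $k_j\cdot a\in\pi\Z$. This leaves finitely many $a$ modulo $(2\Z)^D$.
\end{proof}

Let $\cV$ be a nonempty family of potentials and fix $V_0\in\cV$. Say that $J\subset[D]$ \emph{splits} $\cV$ if, for a single potential $U$,
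\begin{equation}\label{eq: split}
V(y,z)=V^J(y)+U(z)\qquad\text{for all }V\in\cV.
\end{equation}
Equivalently, the frequencies of $V_0$ lie in $\R^J\cup\R^{J^c}$ and those of each $V-V_0$ lie in $\R^J$. This condition holds for $J=[D]$ and is preserved by intersections. So there is a smallest splitting set $J=J(\cV)$.

Let $G=G(\cV)$ be the group of isometries of $\R^J$ that preserve every $V^J$. By minimality of $J$, the frequencies of the functions $V^J$ span $\R^J$. Hence $\Gamma_J$ has finite index in $G$, by Lemma \ref{lem: finite}. For a double coset $\sigma\in\Gamma_J\backslash G/\Gamma_J$, define
\[
\bT_\sigma u=\sum_{\delta\in\Gamma_J\backslash\sigma}\det(\delta)\,u\circ\delta,\qquad u\in L^2(\Omega_J).
\]
Since $u$ is continued by odd reflection, each term is independent of the representative $\delta$. Right multiplication by an element of $\Gamma_J$ permutes the cosets, so $\bT_\sigma u$ is again odd. Thus $\bT_\sigma$ is a bounded operator on $L^2(\Omega_J)$. It commutes with $\Delta_J$ and with every $G$-invariant potential.

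\begin{thm}\label{thm: main}
Let $\cV$ be a nonempty family of potentials on $(0,1)^D$. Let $J=J(\cV)$, $G=G(\cV)$ and $U$ be as above, and let $\bK=-\Delta_{J^c}+U$ on $L^2(\Omega_{J^c})$. Then $\cC(\cV)$ consists exactly of the operators
\begin{equation}\label{eq: formula}
\sum_{\sigma\in\Gamma_J\backslash G/\Gamma_J}\bT_\sigma\otimes\bY_\sigma,\qquad \bY_\sigma\text{ bounded and commuting with }\bK,
\end{equation}
and the coefficients $\bY_\sigma$ are unique. In particular, $\cC(\cV)$ is trivial if and only if $\cV$ is not contained in an obstruction class.
\end{thm}

\begin{rmk}\label{rmk: examples}
Take $D=1$ and $\cV=\{1,\,1+\cos3\pi x\}$. The second potential is not symmetric about the midpoint of the interval. Nevertheless, the centralizer has dimension two. It is spanned by the identity and $u\mapsto u(\cdot+\frac23)+u(\cdot-\frac23)$.

In contrast, let $W(x)=\sum_j jx_j$ on $\Omega$. Then $\{V,V+W\}$ has a trivial centralizer for \emph{every} potential $V$. Indeed, $W$ depends on all variables, so $J=[D]$. An isometry preserving $W$ preserves its zero set $(2\Z)^D$, so modulo $\Gamma$ it permutes the coordinates. The coefficients of $W$ are distinct, so $G=\Gamma$.
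\end{rmk}

The rest of this section proves Theorem \ref{thm: main}. We first determine the continuous functions that commute with the whole centralizer.

\subsection{Functions that commute with the centralizer}\label{subsec: multipliers}
After adding one constant to all potentials, we may assume $V_0\ge1$. Put $\bH=\bH_{V_0}$ and $\cC=\cC(\cV)$. The set $\cC$ is closed under adjoints. Hence the bounded operators commuting with $\cC$ form a von Neumann algebra $\cA$, which contains all bounded functions of $\bH$. Each $\bX\in\cC$ preserves $\cW$ and commutes there with each $\bH_V$, so
\begin{equation}\label{eq: diff}
V-V_0\in\cA\qquad\text{for all }V\in\cV.
\end{equation}

Let $\cD$ be the algebra of real, continuous, $\Gamma$-invariant functions that belong to $\cA$, and let $\cD^1=\cD\cap C^1(\R^D)$. Write $x\sim x'$ if $f(x)=f(x')$ for all $f\in\cD$. We call the equivalence classes \emph{fibers}. They are closed $\Gamma$-invariant subsets of $\R^D$. By the Stone--Weierstrass theorem, $\cD$ consists of all real continuous functions that are constant on fibers.

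We use two known results.
\begin{itemize}
\item \emph{Unique continuation for waves} (Tataru \cite{Tat}; see also \cite[Section 3]{LL}). Let $q\in L^\infty(\R^D)$ and let $\omega\subset\R^D$ be open. If $w\in H^2_{\rm loc}(\R\times\R^D)$ solves $\partial_t^2w-\Delta w+qw=0$ and vanishes on $(-r,r)\times\omega$, then $w$ vanishes on $\{|t|+\dist(x,\omega)<r\}$.
\item \emph{Lasry--Lions regularization} \cite{LaLi}. If $f$ is bounded and uniformly continuous on $\R^D$, then
\[
f_\varepsilon(x)=\sup_{x'}\,\inf_{x''}\Big[f(x'')+\frac{|x'-x''|^2}{2\varepsilon}-\frac{|x-x'|^2}{\varepsilon}\Big]
\]
is of class $C^{1,1}$ and tends uniformly to $f$ as $\varepsilon\downarrow0$.
\end{itemize}

\begin{lemma}\label{lem: distance}
\begin{enumerate}
\item If a potential $f$ belongs to $\cA$, and $x\sim x'$ are points of continuity of $f$, then $f(x)=f(x')$.
\item $\cD^1$ is uniformly dense in $\cD$.
\end{enumerate}
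\end{lemma}

\begin{proof}
Let $\omega$ be a nonempty open $\Gamma$-invariant set with $1_\omega\in\cA$. We first show that
\begin{equation}\label{eq: dist}
\dist(\cdot,\omega)\in\cD.
\end{equation}
Put $\omega_r=\{\dist(\cdot,\omega)<r\}$. For $u\in\cH$ we claim that
\begin{equation}\label{eq: wave}
u=0\text{ on }\omega_r\quad\Longleftrightarrow\quad 1_\omega\cos(t\sqrt{\bH})u=0\text{ for all }|t|<r.
\end{equation}
The forward implication is finite speed of propagation. For the converse, convolve $\cos(t\sqrt\bH)u$ in $t$ with a mollifier supported in $(-\varepsilon,\varepsilon)$. The result $w_\varepsilon$ is smooth in $t$ with values in $\cW$. It solves the wave equation on $\R\times\R^D$ with $q=V_0$, and it vanishes on $\omega$ for $|t|<r-\varepsilon$. By unique continuation, $w_\varepsilon(0)=0$ on $\omega_{r-\varepsilon}$. Since $w_\varepsilon(0)\to u$, the claim follows.

The right side of \eqref{eq: wave} defines a subspace invariant under $\cC$. Its orthogonal projection $1-1_{\omega_r}$ therefore lies in $\cA$. Integrating over $r>0$ gives \eqref{eq: dist}.

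To prove 1), suppose $f(x)>c>f(x')$ and let $\omega$ be the interior of $\{f>c\}$. Since $f$ is continuous almost everywhere, $1_\omega$ equals the spectral projection $1_{\{f>c\}}\in\cA$. But $\dist(x,\omega)=0<\dist(x',\omega)$, which contradicts \eqref{eq: dist} and $x\sim x'$.

To prove 2), let $F$ be a fiber. As $\cD$ is separable, $F$ is the zero set of some nonnegative $g\in\cD$. Apply \eqref{eq: dist} to $\omega=\{g<\varepsilon\}$ and let $\varepsilon\downarrow0$. By compactness of $\T$, the distance functions converge to $\dist(\cdot,F)$, which is therefore constant on fibers. For $f\in\cD$ and $s>0$, it follows that the continuous function
\[
x\mapsto\inf_{x'}\big[f(x')+s|x-x'|^2\big]=\inf_{F}\big[f(F)+s\dist(x,F)^2\big]
\]
is constant on fibers, so it belongs to $\cD$. Applying this twice, with a change of sign, shows that the Lasry--Lions approximations $f_\varepsilon$ lie in $\cD^1$.
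\end{proof}

The next lemma moves functions along straight lines. It holds for all times $t$, which will let us exploit periodicity.

\begin{lemma}\label{lem: transport}
Let $J\subset[D]$, let $f\in C^1(\T)$ be real, let $g\in C(\T)$ and let $t\in\R$. Put $\bU_{\lambda,t}=e^{it\Delta_J/(2\lambda)}e^{i\lambda f}$. As $\lambda\to\infty$,
\[
\bU_{\lambda,t}^*\,g\,\bU_{\lambda,t}\longrightarrow g\big(x+t\nabla_Jf(x)\big)\qquad\text{strongly on }L^2(\T).
\]
\end{lemma}

\begin{proof}
By uniform approximation it suffices to take $g=e^{ik\cdot x}$. Let $k_J$ be the projection of $k$ to $\R^J$. Testing on exponentials shows that
\[
\big(e^{-is\Delta_J}\,g\,e^{is\Delta_J}u\big)(x)=e^{is|k_J|^2}e^{ik\cdot x}u(x+2sk_J).
\]
Therefore
\[
\big(\bU_{\lambda,t}^*\,g\,\bU_{\lambda,t}u\big)(x)=e^{it|k_J|^2/(2\lambda)}\,e^{ik\cdot x}\,e^{i\lambda[f(x+tk_J/\lambda)-f(x)]}\,u(x+tk_J/\lambda).
\]
This converges in $L^2$ to $e^{ik\cdot(x+t\nabla_Jf(x))}u(x)$.
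\end{proof}

Apply Lemma \ref{lem: transport} with $J=[D]$, $f\in\cD^1$ and $g\in\cD$. All the operators involved preserve $\cH$. Duhamel's formula gives $\|e^{is\Delta}-e^{-is\bH}\|\le|s|\,\|V_0\|_\infty$, so $\bU_{\lambda,t}$ is within $O(1/\lambda)$ of a unitary in $\cA$. The limit $g(x+t\nabla f(x))$ thus lies in $\cA$. Being continuous, it lies in $\cD$. Since $g$ is arbitrary, we obtain
\begin{equation}\label{eq: transport}
x\sim x'\quad\Longrightarrow\quad x+t\nabla f(x)\sim x'+t\nabla f(x')\qquad\text{for all }f\in\cD^1,\ t\in\R.
\end{equation}

\subsection{Rigidity of the fibers}\label{subsec: rigidity}
Property \eqref{eq: transport} alone does not make the fibers flat, since concentric spheres satisfy it. The following lemma uses periodicity to exclude curvature.

\begin{lemma}\label{lem: countable}
If $f\in\cD^1$ and $F$ is a fiber, then $\nabla f$ takes at most countably many values on $F$.
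\end{lemma}

\begin{proof}
By \eqref{eq: transport}, the function $a(t)=f(x+t\nabla f(x))$ is the same for all $x\in F$. It is almost periodic, so the set
\[
S=\Big\{\tau\in\R:\ \lim_{T\to\infty}\frac1T\int_0^Ta(t)e^{-i\tau t}\,dt\ne0\Big\}
\]
is countable. It depends only on $f$ and $F$.

Fix $x\in F$ and put $\xi=\nabla f(x)$. Let $L$ be the smallest subspace that contains $\xi$ and is spanned by integer vectors. The function $\varphi(v)=f(x+v)$, $v\in L$, lives on the torus $L/(L\cap(2\Z)^D)$, and its frequencies lie in the dual lattice $L^*\subset L$. By the Kronecker--Weyl theorem, the line $t\xi$ is equidistributed in this torus. So the Fourier coefficient of $\varphi$ at $k\in L^*$ equals the mean of $a(t)e^{-itk\cdot\xi}$. Hence $k\cdot\xi\in S$ for every frequency $k$ of $\varphi$.

Since $\xi\in L$, the gradient of $\varphi$ at $0$ is $\xi$. Thus $\xi$ lies in the span of the frequencies of $\varphi$. Choose a basis $k_1,\dots,k_r$ of this span among the frequencies. Then $\xi$ is determined by $L$, the vectors $k_j\in L^*$ and the numbers $k_j\cdot\xi\in S$. There are only countably many such data.
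\end{proof}

\begin{prop}\label{prop: orbits}
There are a set $J\subset[D]$ and a group $G$ of isometries of $\R^J$, containing $\Gamma_J$ with finite index, such that the fibers are the sets $(Gy)\times\R^{J^c}$. Thus $\cD$ is the algebra of all real continuous $G$-invariant functions of $y$. Moreover, $G$ contains every isometry of $\R^J$ that preserves each element of $\cD$.
\end{prop}

\begin{proof}
Put $N_x=\{\nabla f(x):f\in\cD^1\}$, a subspace of $\R^D$. Let $x\sim x'$ and $f,g\in\cD^1$. Evaluating $g$ on both sides of \eqref{eq: transport} and differentiating at $t=0$ gives
\[
\nabla f(x)\cdot\nabla g(x)=\nabla f(x')\cdot\nabla g(x').
\]
So $\nabla f(x)\mapsto\nabla f(x')$ is a well-defined linear isometry $O$ of $N_x$ onto $N_{x'}$, and
\begin{equation}\label{eq: isometry}
x+v\sim x'+Ov\qquad\text{for all }v\in N_x.
\end{equation}
Let $r=\max_x\dim N_x$, and call $x$ \emph{regular} if $\dim N_x=r$. The regular points form a nonempty open set, which is a union of fibers.

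\paragraph{Step 1: the fibers are flat.} Fix a regular point $x_0$, let $F$ be its fiber, and put $N=N_{x_0}$. Given $x\in F$, choose $f_1,\dots,f_r\in\cD^1$ with independent gradients at $x$. In a suitable neighborhood of $x$, their common level set through $x$ is a connected $C^1$ submanifold of dimension $D-r$. By maximality of $r$, the gradient of any $g\in\cD^1$ is a combination of the $\nabla f_j$ in this neighborhood. So $g$ is constant on the submanifold. Since $\cD^1$ is dense in $\cD$, the submanifold coincides with $F$ near $x$. Thus $F$ is a closed $C^1$ submanifold with normal spaces $N_x$.

Let $F_0$ be the connected component of $x_0$ in $F$. For $f\in\cD^1$, the set $\nabla f(F_0)$ is connected, and it is countable by Lemma \ref{lem: countable}. Hence it is a single point. All tangent spaces of $F_0$ therefore equal $N^\perp$. It follows that $F_0$ is an open and closed subset of $x_0+N^\perp$, so $F_0=x_0+N^\perp$.

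Take $w\in N^\perp$ and $v=\nabla f(x_0)\in N$. Then $x_0\sim x_0+w$ and $\nabla f(x_0+w)=v$. By \eqref{eq: transport}, $x_0+v\sim x_0+v+w$. So every function in $\cD$ is invariant under translations by $N^\perp$. Consequently $N$ is the span of the gradients of the elements of $\cD^1$ at all points. It is invariant under sign changes of coordinates, so $N=\R^J$ for some $J$. From now on we regard the elements of $\cD$ as functions of $y\in\R^J$.

\paragraph{Step 2: the fibers are orbits.} Let $G$ be the group of isometries of $\R^J$ that preserve each element of $\cD$. The frequencies of these functions span $\R^J$, so $[G:\Gamma_J]<\infty$ by Lemma \ref{lem: finite}. In particular, the orbits of $G$ are closed and discrete. If $y$ is regular and $y\sim y'$, then $N_y=N_{y'}=\R^J$, and \eqref{eq: isometry} says that $y+v\mapsto y'+Ov$ belongs to $G$. So the fiber of a regular point is its orbit.

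Now let $y\sim y'$ be arbitrary. We saw in the proof of Lemma \ref{lem: distance} that the distance to a fiber is constant on fibers. For every regular $\eta$ this gives
\[
\dist(\eta,Gy)=\dist(y,G\eta)=\dist(y',G\eta)=\dist(\eta,Gy').
\]
If $Gy\ne Gy'$, then every regular $\eta$ lies on the bisecting hyperplane of a point of $Gy$ and a point of $Gy'$. Countably many hyperplanes cannot cover a nonempty open set. Hence $Gy=Gy'$.
\end{proof}

\subsection{Computing the centralizer}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $J$ and $G$ be given by Proposition \ref{prop: orbits}. We identify them with $J(\cV)$ and $G(\cV)$ in Step 4. If $J=\emptyset$, then all differences $V-V_0$ are constant, by \eqref{eq: diff} and Lemma \ref{lem: distance}, and \eqref{eq: formula} is a tautology. So assume $J\ne\emptyset$.

Call an open ball $B\subset\R^J$ \emph{free} if the concentric ball of twice the radius has disjoint images under distinct elements of $G$. Every point with trivial stabilizer is the center of a free ball. Hence countably many free balls cover almost all of $\R^J$. For a free ball $B$, the indicator $1_{GB}$ is an increasing limit of elements of $\cD$, so it lies in $\cA$. Summing cutoff coordinate functions over $G$, we also obtain smooth functions $f_j\in\cD$, $j\in J$, with $f_j(y)=y_j$ on $B$.

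\paragraph{Step 1: the centralizer commutes with $\Delta_J$.} Let $\bX\in\cC$ and let $f\in\cD$ be smooth. Write $\bL_f=\nabla f\cdot\nabla$. On $\cW$ we have $[\bH,f]=-2\bL_f-(\Delta f)$. The function $\Delta f$ is $G$-invariant, so it lies in $\cD$. Hence $\bX$ commutes with $\bL_f$ on $\cW$. Since $\bX$ commutes with $\bH^{1/2}$, it is bounded on $H^1(\T)\cap\cH$, and the commutation extends to this space.

Let $B$ be free. On each ball $\gamma B$, $\gamma\in G$, the gradients of the $f_j$ are constant and form an orthonormal basis of $\R^J$. Thus
\[
1_{GB}\Delta_Ju=1_{GB}\sum_{j\in J}\bL_{f_j}^2u\qquad\text{for }u\in\cW.
\]
It follows that $1_{GB}(\bX\Delta_J-\Delta_J\bX)u=0$. Varying $B$, we find that $\bX$ commutes with $\Delta_J$ on $\cW$. As $\cW$ is a core for $\Delta_J$, we get $e^{is\Delta_J}\in\cA$ for all real $s$.

\paragraph{Step 2: the variables separate.} For a bounded Borel function $g$, put $\bar g(z)=\int_{\Omega_J}g(y,z)\,dy$. We claim that
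\begin{equation}\label{eq: average}
V_0-\bar V_0\in\cA.
\end{equation}
By \eqref{eq: cov}, the partial Fourier sums of a $G$-invariant function over balls $\{|k|\le R\}$ are $G$-invariant. A generic linear combination of finitely many such sums is a trigonometric polynomial $f\in\cD$ whose frequencies span $\R^J$. For each nonzero $n\in\Z^J$, the trigonometric polynomial $n\cdot\nabla f$ is not identically zero, so it is nonzero almost everywhere. Hence, for almost every $y$, the line $y+t\nabla f(y)$ is equidistributed modulo $(2\Z)^J$.

Form the unitaries $\bU=\bU_{\lambda,t}$ of Lemma \ref{lem: transport} with this $f$ and $J$. They belong to $\cA$ by Step 1. They map $\cW$ onto itself and commute with $\Delta_{J^c}$. By Step 1 again, $\cC$ commutes on $\cW$ with
\[
\bB=\bH+\Delta_J=-\Delta_{J^c}+V_0.
\]
So $\cC$ commutes with $\bU^*\bB\bU-\bB=\bU^*V_0\bU-V_0$. Define
\[
\Psi_{\lambda,T}(g)=\frac1T\int_0^T\bU_{\lambda,t}^*\,g\,\bU_{\lambda,t}\,dt .
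\]
We have shown that $\Psi_{\lambda,T}(V_0)-V_0\in\cA$. Let $\bZ_T$ be a weak operator cluster point of $\Psi_{\lambda,T}(V_0)$ as $\lambda\to\infty$, and let $\bZ$ be such a cluster point of $\bZ_T$ as $T\to\infty$. Then $\bZ-V_0\in\cA$.

For continuous $g$, Lemma \ref{lem: transport} and equidistribution show that $\lim_T\lim_\lambda\Psi_{\lambda,T}(g)=\bar g$ strongly. Apply this to
\[
g_n^-(x)=\inf_{x'}\big[V_0(x')+n|x-x'|\big],\qquad g_n^+(x)=\sup_{x'}\big[V_0(x')-n|x-x'|\big].
\]
These functions are continuous, $\Gamma$-invariant and uniformly bounded. They satisfy $g_n^-\le V_0\le g_n^+$, and they converge to $V_0$ at its points of continuity. The maps $\Psi_{\lambda,T}$ preserve order, so $\bar g_n^-\le\bZ\le\bar g_n^+$. Letting $n\to\infty$ gives $\bZ=\bar V_0$, which proves \eqref{eq: average}.

By Fubini's theorem and dominated convergence, $U=\bar V_0$ is continuous almost everywhere. By \eqref{eq: diff} and \eqref{eq: average}, the potential $V-U$ lies in $\cA$ for every $V\in\cV$. Lemma \ref{lem: distance} and Proposition \ref{prop: orbits} show that it is invariant, almost everywhere, under each map $(y,z)\mapsto(\gamma y,z+b)$ with $\gamma\in G$ and $b\in\R^{J^c}$. So \eqref{eq: split} holds with $G$-invariant functions $V^J\in\cA$. In particular, $\cC$ commutes with $\bB-V_0^J=\bI\otimes\bK$, where $\bK=-\Delta_{J^c}+U$.

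\paragraph{Step 3: every element of the centralizer has the form \eqref{eq: formula}.} Regard $u\in\cH$ as a function of $y$ with values in $\cK=L^2(\Omega_{J^c})$. Choose representatives $\delta_1=\mathrm{id},\dots,\delta_n$ of $\Gamma_J\backslash G$ and a free ball $B$. The map
\begin{equation}\label{eq: sheets}
u\mapsto\big(u\circ\delta_1|_B,\dots,u\circ\delta_n|_B\big)
\end{equation}
is an isomorphism of $1_{GB}\cH$ onto $L^2(B;\cK^n)$.

An operator $\bX\in\cC$ commutes with $1_{GB}$, so it acts on $L^2(B;\cK^n)$. There it commutes with multiplication by $C_c^\infty(B)$, and hence by $L^\infty(B)$. It is therefore multiplication by a bounded measurable field of operators $\mathbf M(y)$ on $\cK^n$. It also commutes with $\bL_{f_j}$, which acts as $\partial_j$ in this representation. Thus
\[
\partial_j(\chi\mathbf Ma)=(\partial_j\chi)\mathbf Ma\qquad\text{for }\chi\in C_c^\infty(B),\ a\in H_0^1(\Omega_{J^c})^n,
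\]
and $\mathbf M$ is constant. Reading off its first row, we find bounded operators $\bY_\ell$ on $\cK$ such that
\begin{equation}\label{eq: local}
(\bX u)(y)=\sum_{\ell=1}^n\det(\delta_\ell)\,\bY_\ell\,u(\delta_\ell y)
\end{equation}
for all $u\in\cH$ and almost all $y\in B$.

Suppose that $u$ lies in an eigenspace of $\Delta_J$. By Step 1, so does $\bX u$. Both sides of \eqref{eq: local} are then real-analytic $\cK$-valued functions of $y$, so they agree on all of $\R^J$. These eigenspaces span $\cH$. Hence \eqref{eq: local} holds on $\R^J$ for every $u$.

The coefficients $\bY_\ell$ are unique, because \eqref{eq: sheets} is onto. Apply this uniqueness to the identity $(\bX u)\circ\gamma=\det(\gamma)\bX u$, $\gamma\in\Gamma_J$. It shows that $\bY_\ell$ depends only on the double coset of $\delta_\ell$. Applied to the identity $[\bX,\bI\otimes e^{is\bK}]=0$, it shows that each $\bY_\ell$ commutes with $\bK$. So $\bX$ has the form \eqref{eq: formula}. Conversely, every such operator commutes with each $\bH_V=(-\Delta_J+V^J)\otimes\bI+\bI\otimes\bK$.

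\paragraph{Step 4: identification of $J$ and $G$.} Put $J_*=J(\cV)$. By Step 2, $J$ splits $\cV$, so $J_*\subset J$. Let $\bK_*$ be the operator in the variables $J_*^c$ associated with the splitting by $J_*$. Then $\bI\otimes e^{is\bK_*}\in\cC$. Every smooth $f\in\cD$ therefore satisfies
\[
0=[[\bI\otimes\bK_*,f],f]=-2|\nabla_{J_*^c}f|^2 .
\]
Taking $f=f_j$ gives $J\subset J_*$, so $J=J_*$.

By Step 2, $G\subset G(\cV)$. For every double coset $\sigma$ in $G(\cV)$, the operator $\bT_\sigma\otimes\bI$ lies in $\cC$. So each $f\in\cD$ satisfies
\[
\sum_{\delta\in\Gamma_J\backslash\sigma}\det(\delta)\,(f\circ\delta-f)\,u\circ\delta=0\qquad\text{for all }u.
\]
On a ball that is free for $G(\cV)$, the functions $u\circ\delta$ can be prescribed independently. Hence $f\circ\delta=f$ on every such ball, and by continuity everywhere. Proposition \ref{prop: orbits} gives $G(\cV)\subset G$.

This proves \eqref{eq: formula}. It follows that $\cC$ is trivial exactly when $J(\cV)=[D]$ and $G(\cV)=\Gamma$, that is, when $\cV$ lies in no obstruction class.
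\end{proof}

\section{Applications to random potentials and in-context learning}\label{sec: applications}

\subsection{Diversity of an arbitrary distribution of potentials}
Let $V$ be a random element of $L^2(\Omega)$ that is almost surely a potential, and let $c_N$ be as in \eqref{eq: cN}. Define
\[
\rho=\sup\{\p(V\in\mathcal O):\ \mathcal O\text{ an obstruction class}\}.
\]

\begin{thm}\label{thm: rate}
We have $c_N\ge\rho^N$ and
\[
\lim_{N\to\infty}c_N^{1/N}=\rho .
\]
The distribution is diverse if and only if $\rho<1$, and this holds if and only if no obstruction class has probability one. If $\rho=0$, then two samples have a trivial centralizer almost surely.
\end{thm}

The proofs for this section are given in Section \ref{sec: proofs}. Theorem \ref{thm: rate} needs no independence or moment assumption on the values of $V$. The number two is optimal, since a single operator commutes with its own spectral projections. The rate $\rho$ can be evaluated for the kinds of potential that appear in \cite{CLS}.

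\begin{cor}\label{cor: examples}
\begin{enumerate}
\item Suppose that $V$ is almost surely continuous, and that the law of $V(x)-V(x')$ has no atoms for any distinct $x,x'\in\Omega$. Then $c_2=0$.
\item Divide $\Omega$ into $m^D$ equal cubes. Let $V$ take two distinct values with probabilities $p$ and $1-p$, independently on each cube, where $0<p<1$. For fixed $D$ and $p$, as $m\to\infty$,
\[
\log\rho=\tfrac12\,m^D\log\big(p^2+(1-p)^2\big)+O(m^{D-1}).
\]
\end{enumerate}
\end{cor}

Part 1) covers $V=g$ and $V=e^g$ for every continuous Gaussian field $g$ with nondegenerate two-point distributions. This includes the one-dimensional lognormal fields in the experiments of \cite{CLS} with smoothness parameter $\beta>1$. Part 2) is a sharp form, for the differential operators, of the blessing of dimensionality discussed in \cite{CLS}.

\subsection{Transfer under an arbitrary convergent discretization}
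Here scalars are real and $\|\cdot\|$ is the operator norm. Fix training potentials $V_1,\dots,V_N\ge0$, with solution operators $\bS_i=\bH_{V_i}^{-1}$. A \emph{convergent discretization} consists of finite-dimensional subspaces $E_M\subset L^2(\Omega)$ whose orthogonal projections $\bPi_M$ tend strongly to $\bI$, together with operators $\bS_{i,M}$ on $E_M$ such that $\|\bS_{i,M}-\bS_i\|\to0$. Operators on $E_M$ are extended by zero on $E_M^\perp$. Conforming finite element and spectral Galerkin schemes are standard examples.

Call a sequence of weights $(\bP_M,\bQ_M)$ on $E_M$ \emph{trained} if
\[
\|\bP_M\bS_{i,M}\bQ_M-\bS_{i,M}\|\to0\qquad\text{for }i=1,\dots,N,
\]
and at least one of the following holds:
\begin{itemize}
\item[(a)] the norms $\|\bP_M\|$ and $\|\bQ_M\|$ are bounded, and $\|\bP_M\bQ_M-\bPi_M\|\to0$;
\item[(b)] $\|\bP_M\|\le1$ and $\|\bQ_M\|\le1$ for all $M$.
\end{itemize}
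Condition (a) adds the identity to the training tasks, as in \cite{CLS}. Condition (b) replaces this extra task by a norm constraint.

\begin{thm}\label{thm: transfer}
Fix any convergent discretization.
\begin{enumerate}
\item Suppose that $\{V_1,\dots,V_N\}$ lies in no obstruction class. Then every trained sequence satisfies
\[
\|\bP_M\bA_M\bQ_M-\bA_M\|\to0
\]
for every sequence of test tasks $\bA_M$ on $E_M$ that converges in operator norm.
\item Suppose that $\{V_1,\dots,V_N\}$ lies in an obstruction class. Then there are a trained sequence satisfying both (a) and (b), and a potential $V\in\{0,\sum_jjx_j\}$, such that $\|\bP_M\bA_M\bQ_M-\bA_M\|$ has a positive limit whenever $\bA_M\to\bH_V^{-1}$ in operator norm.
\end{enumerate}
\end{thm}

In part 1), the test tasks may discretize any compact operator, and they may come from a different scheme than the training tasks. By Remark \ref{rmk: examples} or Corollary \ref{cor: examples}, two training equations can be enough.

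\begin{rmk}\label{rmk: FD}
The matrix centralizer can miss the failure in part 2). Take $V_1=1$ and $V_2=1+\cos3\pi x$ on $(0,1)$. Use finite differences at the points $j/(M+1)$, $j\in[M]$, along those $M$ for which $3\nmid M+1$. Identifying grid functions with their sine interpolants makes this a convergent discretization.

The first matrix has simple spectrum, and its eigenvectors $s_1,\dots,s_M$ are the grid values of $\sin k\pi x$. Since $3$ is invertible modulo $2(M+1)$, the list $s_3,s_6,\dots,s_{3M}$ is a reordering of this basis up to signs. The identity $2\cos(3\pi x)s_k=s_{k+3}+s_{k-3}$ shows that the second matrix is tridiagonal in this order, with nonzero entries next to the diagonal. So the two matrices have a trivial centralizer for every such $M$. However, both potentials are invariant under translation by $2/3$, so part 2) applies.
\end{rmk}

\section{Conclusion and outlook}
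We have computed the centralizer of an arbitrary family of Schr\"odinger operators on the cube. The answer determines which distributions of potentials are diverse, at what rate, and which training sets give transfer under mesh refinement.

Several questions remain open. Our results do not decide whether the matrices on one fixed mesh have a trivial centralizer. Theorem \ref{thm: transfer} concerns the limit of long prompts and gives no rate; a rate would require a stable version of Theorem \ref{thm: main}. We do not know whether Theorem \ref{thm: main} holds for all bounded measurable potentials. Finally, Lemma \ref{lem: countable} relies on unfolding the cube to a flat torus, so other domains and variable diffusion coefficients will need a different rigidity argument.

\section{Additional proofs}\label{sec: proofs}

\begin{proof}[Proof of Theorem \ref{thm: rate}]
By Theorem \ref{thm: main}, $c_N$ is the probability that all $N$ samples lie in one obstruction class. So $c_N\ge\rho^N$.

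For the upper bound, let $p_j(R)$ be the probability that $V$ has no frequency $k$ with $|k|\le R$ and $k_j\ne0$. As $R\to\infty$,
\begin{equation}\label{eq: pj}
p_j(R)\downarrow\p\big(V\in\Sep([D]\setminus\{j\},0)\big)\le\rho .
\end{equation}
If the samples lie in one obstruction class, then one of three events occurs.
\begin{enumerate}
\item They lie in one class $\Sep(J,U)$. For fixed $J$ these classes are equal or disjoint, so the first sample determines the class. This event has probability at most $2^D\rho^{N-1}$.
\item Their frequencies of length at most $R$ do not span $\R^D$. The span is a coordinate subspace, so this event has probability at most $\sum_jp_j(R)^N$.
\item These frequencies span $\R^D$, and the samples lie in one class $\Sym(\gamma)$. The class depends only on the coset $\Gamma\gamma$, so by Lemma \ref{lem: finite} we may take $\gamma\in\Sigma_R\setminus\Gamma$. This event has probability at most $|\Sigma_R|\rho^N$.
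\end{enumerate}
Therefore, for $N\ge2$,
\[
c_N\le2^D\rho^{N-1}+\sum_{j=1}^Dp_j(R)^N+|\Sigma_R|\,\rho^N .
\]
Take $N$th roots, let $N\to\infty$, and then let $R\to\infty$. By \eqref{eq: pj}, $c_N^{1/N}\to\rho$. Together with the lower bound, this shows that diversity is equivalent to $\rho<1$. If $\rho=0$, taking $N=2$ and $R\to\infty$ gives $c_2=0$.

It remains to show that $\rho<1$ when no class has probability one. For fixed $J$ the distinct classes $\Sep(J,U)$ are disjoint, so their probabilities are bounded away from one. By \eqref{eq: pj}, there is an $R$ with $\theta=\max_jp_j(R)<1$. Suppose that $\p(V\in\Sym(\gamma))>\theta$. Then for every $j$, this class contains a potential with a frequency $k$ such that $|k|\le R$ and $k_j\ne0$. Lemma \ref{lem: finite} gives $\gamma\in\Gamma\Sigma_R$. So only finitely many classes $\Sym(\gamma)$ have probability above $\theta$, and $\rho<1$.
\end{proof}

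\begin{proof}[Proof of Corollary \ref{cor: examples}]
For 1), we show that $\rho=0$. Let $\gamma\notin\Gamma$. For almost every $x\in\Omega$, the set $\Gamma\gamma x$ meets $\Omega$ in a point $x'\ne x$. Every continuous member of $\Sym(\gamma)$ satisfies $V(x)=V(x')$, an event of probability zero. Next, let $x,x'\in\Omega$ differ in a single coordinate outside $J$. Then $V(x)-V(x')$ has the same value for all continuous members of $\Sep(J,U)$. This class also has probability zero.

For 2), put $q=p^2+(1-p)^2$ and call the small cubes \emph{cells}. The reflection $x_1\mapsto1-x_1$ gives $\rho\ge q^{m^{D-1}\lfloor m/2\rfloor}$.

A cellwise constant member of $\Sep(J,U)$ is determined by its values on one layer of cells normal to a coordinate outside $J$. Since $\max(p,1-p)\le q^{1/2}$, this class has probability at most $q^{(m^D-m^{D-1})/2}$. In particular, $V$ is independent of some coordinate with probability at most $D$ times this number.

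It remains to treat a class $\Sym(\gamma)$ that contains a cellwise constant potential depending on every coordinate. The group $G$ generated by $\Gamma$ and $\gamma$ preserves this potential, so $2\le[G:\Gamma]<\infty$ by Lemma \ref{lem: finite}. The jump set of the potential is a union of cell facets and includes facets normal to each axis. So each element of $G$ maps some grid hyperplane in each direction to a grid hyperplane. It therefore permutes the cells.

The $G$-orbit of a cell meets $\Omega$ in at least $[G:\Gamma]/s$ cells, where $s\le2^DD!$ is the order of its stabilizer. If $[G:\Gamma]>2^DD!$, every orbit meets $\Omega$ in at least two cells. Otherwise, the number of elements of $G$ that fix a point of $\Omega$ is bounded in terms of $D$. Each of them, apart from the identity, fixes at most $m^{D-1}$ cell centers in $\Omega$. In both cases, all but $O(m^{D-1})$ cells of $\Omega$ lie in orbits that meet $\Omega$ at least twice.

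The values on $n\ge2$ cells agree with probability $p^n+(1-p)^n\le q^{n/2}$. Multiplying over the orbits gives $\p(V\in\Sym(\gamma))\le q^{m^D/2-O(m^{D-1})}$, uniformly in $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: transfer}]
We use the following standard fact. If $\bZ_M\to\bZ$ and $\bZ_M^*\to\bZ^*$ strongly, and $\bA$ is compact, then $\bZ_M\bA\to\bZ\bA$ and $\bA\bZ_M\to\bA\bZ$ in norm. The operators $\bS_i$ are compact, positive and injective, and the limit $\bA$ of the test tasks is compact.

For 1), Theorem \ref{thm: main} shows that only scalars commute with all the $\bS_i$. It suffices to prove the conclusion along any subsequence on which $\bP_M\to\bP$ and $\bQ_M\to\bQ$ in the weak operator topology. Below, $o(1)$ refers to the operator norm.

\paragraph{Case (a).} For large $M$, the operator $\bQ_M$ is invertible on $E_M$, with inverse $(\bP_M\bQ_M)^{-1}\bP_M=\bP_M+o(1)$. Multiplying the training relation on the right by this inverse gives
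\[
\bP_M\bS_i-\bS_i\bP_M=o(1).
\]
Hence $\bP$ commutes with each $\bS_i$, so $\bP=c\bI$. For each $u$, compactness of $\bS_1$ gives $\bP_M\bS_1u=\bS_1\bP_Mu+o(1)\to c\bS_1u$ in norm. The range of $\bS_1$ is dense, so $\bP_M\to c\bI$ strongly. The same argument applies to $\bP_M^*$. Thus $\bP_M\bA-\bA\bP_M=o(1)$, and
\[
\bP_M\bA_M\bQ_M=\bA_M\bP_M\bQ_M+o(1)=\bA_M+o(1).
\]

\paragraph{Case (b).} This argument is in the spirit of Arveson's boundary theorem \cite{Arv}. Fix $\bS=\bS_i$. Since $\bS$ is compact, the training relation passes to the limit and gives $\bP\bS\bQ=\bS$. Let $E$ be the eigenspace of the largest eigenvalue $s$ of $\bS$. For $u\in E$,
\[
s\|u\|=\|\bP\bS\bQ u\|\le\|\bS\bQ u\|\le s\|\bQ u\|\le s\|u\| .
\]
So $\bQ$ maps $E$ isometrically onto itself, and $\bP$ inverts it on $E$. A contraction that maps $E$ isometrically onto itself preserves $E^\perp$. We can therefore repeat the argument on $E^\perp$, and continue through all the eigenspaces. It follows that $\bQ$ is orthogonal, that it commutes with $\bS$, and that $\bP=\bQ^{-1}$.

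Since this holds for every $i$, we have $\bP=\bQ=\pm\bI$. Contractions that converge weakly to $\pm\bI$ converge strongly, as do their adjoints. Hence $\bP_M\bA_M\bQ_M\to\bA$ in norm, which proves 1).

\paragraph{Proof of 2).} Let $\phi$ be the ground state of $\bH_{V_1}$, whose eigenvalue is simple. Let $E$ be the smallest closed subspace that contains $\phi$ and is invariant under all the $\bS_i$. Every element of the centralizer maps $\phi$ to a multiple of itself, so it acts as a scalar on $E$. The centralizer is nontrivial by Theorem \ref{thm: main}, so $E\ne L^2(\Omega)$. Let $\bX$ equal $\bI$ on $E$ and $-\bI$ on $E^\perp$. It is a nonscalar symmetric involution that commutes with each $\bS_i$.

On $E_M$, put $\bX_M=\bPi_M\bX\bPi_M$ and $\bP_M=\bQ_M=\sign(\bX_M)$, with $\sign(0)=1$. These weights satisfy (a) and (b). Since $(\sign(s)-s)^2\le1-s^2$ on $[-1,1]$,
\[
\|(\bP_M-\bX_M)u\|^2\le\|\bPi_Mu\|^2-\|\bX_Mu\|^2\to0 .
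\]
So the symmetric operators $\bP_M$ tend strongly to $\bX$. Hence $\bP_M\bA_M\bQ_M\to\bX\bA\bX$ in norm whenever $\bA_M\to\bA$ in norm. Taking $\bA=\bS_i$ shows that the sequence is trained.

By Remark \ref{rmk: examples}, the pair $\{0,\sum_jjx_j\}$ has a trivial centralizer. So $\bX$ fails to commute with $\bA=\bH_V^{-1}$ for one of these two potentials. For that potential, the test error tends to $\|\bX\bA\bX-\bA\|>0$.
\end{proof}

\end{document}
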